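# BALANCING FAILURES IN THE STOCHASTIC RULER METHOD: AN EXACT RATE, AND ACCELERATION FOR COMPLETE OR RANDOMLY LABELED NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a variant of the stochastic ruler method for optimization over a finite set. It simulates the state that has accumulated the least probability of failing the ruler test, and it reports the most visited state. Like the variants of Alrefaei and Andradóttir (1997), it converges almost surely, and it needs only their assumption on the ruler. For independent observations within the range of the ruler, we find the exact exponential rate of its error probability, excluding a boundary case in which two supports just touch. Under the same conditions, no consistent estimator based on the earlier search has a larger rate, for any fixed number of tests, if the neighborhoods are complete and equally weighted. For other connected symmetric neighborhoods, this holds under the least favorable labeling of the states, and hence under a random labeling. The improvement is strict if the rate is finite and there are at least two non-optimal states, not all returning the same constant. The gain can be proportional to the number of states.

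## 1 INTRODUCTION

The stochastic ruler method of Yan and Mukai (1992) optimizes a simulated system by comparing observations at candidate solutions with a uniform random variable. Alrefaei and Andradóttir (2001) fixed the number of comparisons per iteration and estimated the optimal solution from visit counts. Alrefaei and Andradóttir (1997, 2005) added two estimators, based on the embedded chain and on the best average, and gave conditions for their almost sure convergence. Andradóttir (1999, 2006) developed the best average estimator for general random search. Wang (2013) bounded the rate of the original method, and Ramamohan, Agrawal, and Goyal (2020) relaxed its acceptance test. We know of no ruler method that has been shown to have a better error exponent than all of these estimators.

Error exponents are standard in ranking and selection (Glynn and Juneja 2004). With three or more alternatives from an exponential family, no procedure attains the exponent of the best fixed allocation on every problem (Goldberger 2026). Successive rejects (Audibert, Bubeck, and Munos 2010) is fast on some problems but slower than equal allocation on others. Equal allocation cannot be uniformly improved for two Bernoulli alternatives (Wang, Ariu, and Proutiere 2024). With three or more alternatives, it can be improved by batched elimination in the Gaussian case (Imbens, Qin, and Wager 2025) and by mixtures with tracking rules (Li and Wan 2026).

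Here we strengthen the convergence theorem of Alrefaei and Andradóttir (1997) to a theorem of acceleration. We give a variant that converges under weaker hypotheses, and we determine its exponent for independent observations outside one boundary case. For observations within the range of the ruler, we then compare it with *every* consistent estimator that could be attached to their search. The comparison holds for complete, equally weighted neighborhoods, and for the least favorable labeling of any other connected symmetric structure.

The sampling idea is classical. For observations in $\{0,1\}$ it is the cyclic play-the-winner rule, or least failures rule (Robbins 1952; Sobel and Weiss 1969; Hoel and Sobel 1972; Bechhofer and Kulkarni 1982). Our contributions are the exact exponent and the comparison and optimality theorems.

Section 2 reviews the earlier methods. Section 3 introduces the variant and finds its rate, and Section 4 contains the comparisons. Section 5 works out an example, and Section 6 concludes.

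## 2 THE STOCHASTIC RULER METHOD

Let $\mathcal S$ have $n\ge2$ elements, and let $\mathcal S^*$ be the solution set of
$$\min_{x\in\mathcal S} f(x)=E[H(x)].$$
The ruler $\Theta$ is uniform on $(a,b)$. A comparison at $x$ draws fresh copies of $H(x)$ and $\Theta$. It *fails* if $H(x)>\Theta$ and *passes* otherwise. Given the observation, the failure probability is
$$L(x)=\min\Big\{1,\max\Big\{0,\frac{H(x)-a}{b-a}\Big\}\Big\}.$$
Put $\ell_x=E[L(x)]$. A neighborhood structure is a set of weights $R'(x,z)\ge0$ with $R'(x,x)=0$. Write $D(x)=\sum_zR'(x,z)$. The structure is *complete* if all off-diagonal weights are equal. The earlier work uses the following hypotheses.

**Assumption 1** *The graph of positive weights is connected.*

**Assumption 2** *The weights are symmetric.*

**Assumption 3** *For all $x,z$, we have $0<\ell_x<1$, and $\ell_x\le\ell_z$ implies $f(x)\le f(z)$.*

An *instance* is a family $\mu=(\mu_x)$ of laws of $L(x)$ on $[0,1]$ with means in $(0,1)$. Call $x$ *optimal* if it belongs to $\mathcal S^\circ=\mathcal S^\circ(\mu)=\arg\min_x\ell_x$. Assumption 3 gives $\mathcal S^\circ\subseteq\mathcal S^*$. If all observations lie in $[a,b]$, then $\mathcal S^\circ=\mathcal S^*$, and observing $L$ is equivalent to observing $H$. Unless stated otherwise, observations are independent and the instance under study has a non-optimal state.

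**Definition 1** *Fix integers $M,F\ge1$. From state $x$, the ruler search proposes $z$ with probability $R'(x,z)/D(x)$. It makes comparisons at $z$ until it has $M$ passes or $F$ failures. It moves to $z$ in the first case and stays at $x$ in the second.*

Alrefaei and Andradóttir (1997) take $F=1$. Their three algorithms report the following states:

- Algorithm 1: the state with the most visits, divided by $D(x)$.
- Algorithm 2: the state with the most entries, divided by $D(x)$.
- Algorithm 3: the state with the smallest average among those observed.

Under Assumptions 1–3, Algorithms 1 and 3 converge almost surely, and so does Algorithm 2 for the complete structure. Larger $F$ gives relaxed tests of the kind considered by Ramamohan, Agrawal, and Goyal (2020).

Throughout, $k$ counts observations, $V_k(x)$ is the number taken at $x$, and $X_k^*$ is the estimate after $k$ observations.

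Suppose that a comparison fails with probability $t\in(0,1)$. Let $\alpha(t)>0$ be the probability of accepting the candidate, and let $\phi(t)>0$ be the expected number of failures during its test. These are polynomials, with $\alpha$ strictly decreasing and $\phi$ strictly increasing. By Wald's identity, the expected length of the test is $\phi(t)/t$.

Under an instance with means $(t_x)$, the search is reversible with stationary law proportional to $D(x)\alpha(t_x)$. The strong law therefore gives
$$\frac{V_k(z)}k\to w_z(t)\ \propto\ \frac{\phi(t_z)}{t_z}\sum_xR'(x,z)\,\alpha(t_x)\qquad\text{a.s.}\tag{1}$$

**Definition 2** *A procedure is consistent if $P_\nu\{X_k^*\in\mathcal S^\circ(\nu)\}\to1$ for every instance $\nu$. Its exponents $e^-(\mu)$ and $e^+(\mu)$ are the lower and upper limits of $-k^{-1}\log P_\mu\{X_k^*\notin\mathcal S^\circ(\mu)\}$.*

**Definition 3** *An instance is regular if $\operatorname{ess\,inf}L(y)\ne\operatorname{ess\,sup}L(x)$ whenever $x$ is optimal and $y$ is not.*

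Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. We use the following standard change of measure.

**Lemma 1** *Suppose that $\mathcal S^\circ(\nu)\cap\mathcal S^\circ(\mu)=\emptyset$ and that each $\mathrm{KL}(\nu_x\|\mu_x)$ is finite. Every consistent procedure satisfies*
$$-\log P_\mu\{X_k^*\notin\mathcal S^\circ(\mu)\}\le(1+o(1))\Big(\sum_xE_\nu[V_k(x)]\,\mathrm{KL}(\nu_x\|\mu_x)+\log2\Big).$$

*Proof.* By Lemma 1 of Kaufmann, Cappé, and Garivier (2016), the sum is at least $\mathrm{kl}(p,q)$, where $p$ and $q$ are the probabilities of $\{X_k^*\notin\mathcal S^\circ(\mu)\}$ under $\nu$ and $\mu$. Now $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ and $p\to1$. ∎

## 3 THE BALANCED FAILURES APPROACH

The variant tests the current state instead of a candidate, and it records $L$ instead of drawing the ruler. Let $\{d_k\}$ be a nonnegative, nondecreasing, deterministic sequence. The basic choice is $d_k=0$.

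**Algorithm 4**

**Step 0:** *Choose $X_0$. Put $X_0^*=X_0$, $k=1$, and $T_0(x)=V_0(x)=0$ for all $x$.*

**Step 1:** *If $T_{k-1}(X_{k-1})>\min_xT_{k-1}(x)+d_k$, let $X_k$ be a minimizer of $T_{k-1}$. Otherwise put $X_k=X_{k-1}$.*

**Step 2:** *Observe $L(X_k)$. Obtain $T_k$ and $V_k$ by adding this value to $T_{k-1}(X_k)$ and adding one to $V_{k-1}(X_k)$.*

**Step 3:** *If $V_k(X_k)>V_k(X_{k-1}^*)$, put $X_k^*=X_k$. Otherwise put $X_k^*=X_{k-1}^*$. Increase $k$ and return to Step 1.*

Since each observation adds at most one,
$$\max_xT_k(x)-\min_xT_k(x)\le d_k+1.\tag{2}$$

The algorithm needs no neighborhood structure, but it can follow one that satisfies Assumption 1. Take $d_k=\sqrt k$. A stay ending at step $k$ then contains more than $\sqrt k$ observations, so there are $O(\sqrt k)$ relocations by step $k$. Each takes fewer than $n$ moves between neighbors. Charging one observation for every move therefore leaves the exponent in Theorem 3 below unchanged.

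**Theorem 2** *Let $d_k=0$, and let $L_{x,i}$ be the $i$th value recorded at $x$.*

1. *For arbitrary nonnegative numbers $L_{x,i}$, the estimate $X_k^*$ minimizes $\sum_{i\le m_k}L_{x,i}$ over $x$, where $m_k=\max_xV_k(x)-1\ge k/n-1$.*
2. *Under Assumption 3 alone, $X_k^*\in\mathcal S^*$ for all large $k$, almost surely. With $\Delta_y=\ell_y-\min_x\ell_x$,*
$$P\{X_j^*\notin\mathcal S^\circ\text{ for some }j\ge k\}\le\sum_{y\notin\mathcal S^\circ}e^{-(k/n-1)\Delta_y^2}.$$
3. *Suppose that $H\ge a$ and that $H-a$ is recorded in place of $L$. Then almost sure convergence to $\mathcal S^*$ holds without Assumption 3 and without independence, provided that the averages of $H(x)$ converge almost surely to $f(x)$.*

*Proof.* The estimate is the first state to have received $m_k+1$ observations. Just before it did so, it had $m_k$ observations, no state had more, and its total was the smallest. Extending the other totals to $m_k$ terms cannot decrease them. This proves part 1. Since $m_k\to\infty$, part 3 and the convergence in part 2 follow.

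Fix an optimal $x$ and a non-optimal $y$. By Hoeffding's lemma,
$$\exp\Big\{2\Delta_y\sum_{i\le m}(L_{x,i}-L_{y,i})+m\Delta_y^2\Big\}$$
is a supermartingale in $m$. If $X_j^*=y$ for some $j\ge k$, then part 1 shows that it reaches $e^{(k/n-1)\Delta_y^2}$. Ville's maximal inequality completes the proof. ∎

Part 1 uses the argument behind curtailed sampling (Bechhofer and Kulkarni 1982) and shortest-path search (Dijkstra 1959).

We now find the exact rate. Put
$$\Lambda_x(\theta)=\log Ee^{\theta L(x)},\qquad I_x(t)=\sup_\theta\{\theta t-\Lambda_x(\theta)\}.$$
We use these standard properties (see Dembo and Zeitouni 1998, Section 2.2):

- The function $I_x$ is convex, is continuous where finite, and vanishes only at $\ell_x$.
- It is infinite outside the convex hull of the support of $\mu_x$.
- If $\mu_x$ is nondegenerate, then $I_x$ is finite and differentiable inside that hull, with slopes tending to $-\infty$ and $+\infty$ at the ends.
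- If $I_x(t)<\infty$, some law $\nu_x$ has mean $t$ and $\mathrm{KL}(\nu_x\|\mu_x)=I_x(t)$. It is an exponential tilt, or a point mass at an endpoint.

The function $J_x(u)=uI_x(1/u)$ is convex on $[1,\infty)$. Let $\mathcal V$ be the set of $v\in[1,\infty)^{\mathcal S}$ whose maximum is attained at some non-optimal state. Define
$$\Gamma=\Gamma(\mu)=\inf_{v\in\mathcal V}\frac{\sum_xJ_x(v_x)}{\sum_xv_x}.\tag{3}$$

**Theorem 3** *Let $d_k=o(k)$. For every instance, $\Gamma\in(0,\infty]$, and Algorithm 4 satisfies*
$$\limsup_{k\to\infty}\frac1k\log P\{X_j^*\notin\mathcal S^\circ\text{ for some }j\ge k\}\le-\Gamma.\tag{4}$$
*In particular, it converges almost surely. If the instance is regular, then $e^-=e^+=\Gamma$.*

The proof uses two lemmas. For non-optimal $y$, let $K_y$ be the compact convex set of pairs $(w,s)$ in which $w$ is a probability vector, $w_y=\max_xw_x$, and $0\le s\le\min_xw_x$. For $\theta\in\mathbb R^{\mathcal S}$, put
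$$G(w,s,\theta)=\sum_x\{\theta_xs-w_x\Lambda_x(\theta_x)\}.$$
Then
$$\Phi(w,s):=\sup_\theta G(w,s,\theta)=\sum_{x:w_x>0}w_xI_x(s/w_x).$$

**Lemma 4** *We have $\Gamma=\min_{y\notin\mathcal S^\circ}\min_{K_y}\Phi>0$. If $\Gamma<\infty$, the infimum in (3) is attained.*

*Proof.* As a supremum of continuous functions, $\Phi$ attains its minimum on $K_y$. For $s>0$, the substitution $v=w/s$ turns $\Phi$ into the ratio in (3). It remains to exclude a finite minimum at $s=0$.

Given such a point and a small $\varepsilon>0$, put $w'_x=w_x$ if $w_x>0$, and $w'_x=\varepsilon/\ell_x$ otherwise. Then $(w',\varepsilon)/\sum_xw'_x$ belongs to $K_y$. Its value is at most
$$\sum_{x:w_x>0}w_xI_x(\varepsilon/w_x)<\Phi(w,0),$$
because $I_x(t)<I_x(0)$ for $0<t\le\ell_x$. This is a contradiction.

Finally, the ratio in (3) vanishes only at $v=(1/\ell_x)_x$, which is not in $\mathcal V$. ∎

Call an instance *nontrivial* if $\Gamma<\infty$, there are at least two non-optimal states, and their laws are not all the same point mass. For example, if all supports have the same nondegenerate convex hull and two states are non-optimal, the instance is both regular and nontrivial.

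**Lemma 5** *Let $\Gamma<\infty$ and let $v$ attain (3). Put $t_x=1/v_x$ and $\rho_x=J_x(v_x)-\Gamma v_x$.*

1. *We have $t\in(0,1)^{\mathcal S}$ and $\sum_x\rho_x=0$. Moreover, $\rho_x<0$ whenever $t_x>\min_zt_z$.*
2. *If the instance is nontrivial, then $t$ is not constant.*
3. *Let the instance be regular. Suppose that a consistent procedure satisfies $V_k(x)/k\to w_x(t')$ in probability under every instance with means $t'$, where $w$ is continuous. Then*
$$e^+(\mu)\le\Gamma+\sum_xw_x(t)\,t_x\rho_x.\tag{5}$$

*Proof.* Let $\psi_x(u)=J_x(u)-\Gamma u$. The vector $v$ minimizes $\sum_x\psi_x(v_x)$ over $\mathcal V$, with minimum zero. Each $\psi_x$ is convex, and $\psi_x(1/\ell_x)=-\Gamma/\ell_x$. Also, $\psi_x(u)+\Gamma u$ is nonincreasing on $[1,1/\ell_x]$.

*Part 1.* If $v_x<\max_zv_z$, this coordinate can be varied locally without leaving $\mathcal V$. By convexity it minimizes $\psi_x$ on $[1,\infty)$. Hence
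$$\rho_x\le-\Gamma/\ell_x<-\Gamma\le\psi_x(1),$$
so $\rho_x<0$ and $v_x>1$. The largest coordinate also exceeds one. Otherwise $v\equiv1$, and the constant vector $1/\max_x\ell_x$ would give a smaller sum.

*Part 2.* Suppose that $v\equiv u$. There are two non-optimal states, so any one non-optimal coordinate can be changed arbitrarily within $\mathcal V$. Thus $u$ minimizes $\psi_z$, and $\psi_z(u)<0$, for each non-optimal $z$.

Let $\ell_*=\min_x\ell_x$. We have $u<1/\ell_*$, since otherwise setting every optimal coordinate to $1/\ell_*$ would stay in $\mathcal V$ and make the sum negative. Therefore, for optimal $x$ and small $\varepsilon>0$,
$$\psi_x(u+\varepsilon)\le\psi_x(u)-\Gamma\varepsilon.$$

Suppose that some non-optimal $z$ has a nondegenerate law. The infinite endpoint slopes place $u$ in the interior of the domain of $\psi_z$, so $\psi_z'(u)=0$. Increase the coordinate of $z$ and all optimal coordinates by $\varepsilon$. This stays in $\mathcal V$ and lowers the sum by at least $\Gamma\varepsilon-o(\varepsilon)$, a contradiction. Hence every non-optimal law is a point mass, necessarily at $1/u$. This contradicts nontriviality.

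*Part 3.* Choose a non-optimal $y$ with $t_y=\min_xt_x$. If $t_y>\operatorname{ess\,inf}L(y)$, decrease $t_y$ slightly. Otherwise, regularity gives $t_x<\operatorname{ess\,sup}L(x)$ for every optimal $x$ with $t_x=t_y$, and we increase these coordinates slightly.

In either case we obtain vectors $t'\to t$ in $(0,1)^{\mathcal S}$ that have only non-optimal minimizers and satisfy $I_x(t'_x)\to I_x(t_x)$. Apply Lemma 1 to laws with means $t'_x$ and relative entropies $I_x(t'_x)$. Letting $t'\to t$ gives $e^+\le\sum_xw_x(t)I_x(t_x)$. This is (5), because $I_x(t_x)=\Gamma+t_x\rho_x$. ∎

*Proof of Theorem 3.* Fix $0<c<\Gamma$ and a non-optimal $y$. The function $G$ is continuous, affine in $(w,s)$, and concave in $\theta$, and $K_y$ is compact and convex. The minimax theorem (Sion 1958) and Lemma 4 give
$$\sup_\theta\min_{K_y}G=\min_{K_y}\Phi>c.$$
Choose $\theta$ with $G(\cdot,\cdot,\theta)\ge c$ on $K_y$. The process
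$$Z_j=\exp\sum_x\{\theta_xT_j(x)-V_j(x)\Lambda_x(\theta_x)\}$$
is a martingale with mean one. If $X_j^*=y$, then $(V_j/j,\ \min_xT_j(x)/j)\in K_y$. By (2),
$$\log Z_j\ge cj-\|\theta\|_1(d_j+1).$$
Ville's inequality bounds the probability that $X_j^*=y$ for some $j\ge k$ by $e^{-ck+o(k)}$. Summing over $y$ and letting $c\uparrow\Gamma$ proves (4). In particular, Algorithm 4 is consistent.

For the reverse bound we may assume that $\Gamma<\infty$. Consider an instance with means $t'$. Some state has at least $k/n$ observations, so the strong law and (2) show that all totals grow linearly and that their ratios tend to one. Since $T_k(x)/V_k(x)\to t'_x$, the limiting shares satisfy $w_x(t')\propto1/t'_x$. Then $w_x(t)t_x$ does not depend on $x$, and (5) gives $e^+\le\Gamma$. ∎

## 4 COMPARISON WITH THE EARLIER APPROACHES

In this section and the next, observations lie in $[a,b]$. A permutation $\sigma$ of $\mathcal S$ relabels a neighborhood structure as $R'_\sigma(x,z)=R'(\sigma x,\sigma z)$. The estimators below may use the entire history, the weights, and $\sigma$. The following is our main result.

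**Theorem 6** *Let $\mu$ be regular, and fix any $M,F\ge1$.*

1. *For the complete structure, every consistent estimator based on the ruler search has $e^+(\mu)\le\Gamma(\mu)$. This includes Algorithms 1, 2, and 3.*
2. *For every structure satisfying Assumptions 1 and 2, there is a permutation $\sigma$ such that every consistent estimator based on the ruler search with weights $R'_\sigma$ has $e^+(\mu)\le\Gamma(\mu)$. The same bound holds when $\sigma$ is uniformly random.*
3. *Every consistent estimator based on equal allocation has $e^+(\mu)\le\Gamma(\mu)$.*

*If $\mu$ is nontrivial, all these inequalities are strict.*

*Proof.* We may assume that $\Gamma<\infty$. Take $t$ and $\rho$ from Lemma 5, and put $t_{\min}=\min_xt_x$. For any nondecreasing function $h$, part 1 of that lemma gives
$$\sum_zh(t_z)\rho_z=\sum_z\{h(t_z)-h(t_{\min})\}\rho_z\le0.\tag{6}$$
By part 2, the inequality is strict if $h$ is strictly increasing and $\mu$ is nontrivial. Taking $h(t)=t$ and using (5) proves part 3.

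For the ruler search with weights $R'_\sigma$, equation (1) shows that the sum in (5) is a positive multiple of
$$B_\sigma=\sum_{x\ne z}R'(\sigma x,\sigma z)\,\alpha(t_x)\,\phi(t_z)\,\rho_z.$$
Let $\bar R>0$ be the average off-diagonal weight, and let $A=\sum_x\alpha(t_x)$. Averaging over permutations gives
$$\frac1{n!}\sum_\sigma B_\sigma=\bar R\sum_z\{A-\alpha(t_z)\}\,\phi(t_z)\,\rho_z.$$
On the values $t_z$, the function $h=(A-\alpha)\phi$ is a product of two positive, strictly increasing functions. By (6), the average is nonpositive, and it is negative if $\mu$ is nontrivial. Some $B_\sigma$ has the same property, and (5) gives the claim for that $\sigma$.

A random labeling equals this $\sigma$ with probability $1/n!$, so its exponent is no larger. For the complete structure, all relabelings coincide. ∎

We next ask whether some other stopping rule for the ruler test could do better. Call a procedure *safe* if it is consistent and, on every regular instance, its $e^-$ is at least that of equal allocation with the best average estimator. Algorithm 4 is safe by Theorems 3 and 6.

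**Lemma 7** *Let $0<q<r<1$. Suppose that $\nu_z$ is the point mass at $r$ and that every other $\nu_x$ is supported in $[q,r)$. Every safe procedure satisfies*
$$\liminf_{k\to\infty}E_\nu[V_k(z)]/k\ge q/(nr).$$

*Proof.* Obtain $\mu$ from $\nu$ by letting $L(z)$ equal $r$ with probability $\varepsilon<q/r$, and zero otherwise. This instance is regular, and $z$ is its only optimal state. Equal allocation can err only if the average at $z$ is at least $q$. By the Chernoff bound, its exponent is at least $\mathrm{kl}(q/r,\varepsilon)/n$.

Since $\mathrm{KL}(\nu_z\|\mu_z)=\log(1/\varepsilon)$, Lemma 1 gives
$$\liminf_{k\to\infty}\frac{E_\nu[V_k(z)]}k\ge\frac{\mathrm{kl}(q/r,\varepsilon)}{n\log(1/\varepsilon)}.$$
Let $\varepsilon\downarrow0$. ∎

**Theorem 8** *Let $g:(0,1)\to(0,\infty)$ be continuous. For each $n\ge2$, consider a safe procedure whose shares $V_k(x)/k$ converge in probability to $g(\ell_x)/\sum_zg(\ell_z)$ on every instance. Then $e^+\le\Gamma$ for every $n$ and every regular instance.*

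*Proof.* Apply Lemma 7 with all other states equal to the constant $q$. This gives
$$\frac{g(r)}{g(r)+(n-1)g(q)}\ge\frac q{nr}.$$
Multiplying by $n$ and letting $n\to\infty$ gives $rg(r)\ge qg(q)$. Thus $h(t)=tg(t)$ is nondecreasing, and (5) and (6) apply. ∎

Algorithm 4 belongs to this class, with $g(t)=1/t$, so it has the largest exponent in the class on every regular instance. The class also contains every safe method that takes the states cyclically or uniformly at random and applies one fixed sequential pass/fail test whose mean length is finite and continuous in $t$.

Part 2 of Theorem 6 does not extend to all labelings. No other safe procedure removes this restriction, even if it knows the weights.

**Proposition 9** *Let $n=3$ and $M=F=1$, with symmetric weights $R'(1,2)=1$, $R'(2,3)=1/20$, and $R'(1,3)=0$. For every safe procedure, there is a regular instance on which its $e^-$ is smaller than that of Algorithm 3.*

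*Proof.* For small $\delta\ne0$, define a regular instance $\mu^\delta$ as follows. State 3 returns $L=0.5$. States 1 and 2 return $0.49$ with probabilities $1/2-\delta$ and $1/2+\delta$, respectively, and return $0.45$ otherwise.

By Lemma 7, a safe procedure gives states 1 and 2 a combined expected share of at most $0.7+o(1)$. Fix $\delta>0$, apply Lemma 1 with $\nu=\mu^{-\delta'}$, and let $\delta'\downarrow0$. We obtain, as $\delta\downarrow0$,
$$e^-(\mu^\delta)\le0.7\,\mathrm{kl}(1/2,1/2-\delta)=(1.4+o(1))\delta^2.$$

For Algorithm 3 and small $\delta$, equation (1) gives states 1 and 2 shares above $0.47$. The pairs of current and proposed states form a finite, irreducible, aperiodic chain. Its nonzero transition probabilities are bounded away from zero uniformly in $\delta$.

For such a chain, a fixed deviation of an occupation frequency has exponentially small probability, at a rate depending only on the deviation and the Doeblin constants (Glynn and Ormoneit 2002). Hence both states receive at least $0.45k$ observations except with probability $O(e^{-ck})$, where $c>0$ does not depend on $\delta$.

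On that event, an error requires the average of the first $m$ observations at state 1 to be at least the average of the first $m'$ at state 2, for some $m,m'\in[0.45k,k]$. By Hoeffding's inequality, each pair $(m,m')$ contributes at most
$$\exp\{-8\delta^2/(1/m+1/m')\}\le e^{-1.8\delta^2k}.$$
Algorithm 3 therefore has $e^-\ge\min\{c,1.8\delta^2\}$. This exceeds the previous bound for small $\delta$. ∎

## 5 AN APPLICATION

The following example shows the size of the gain. Let $n\ge3$ and use the complete structure with $F=1$. Let $nL(1)$ and $nL(2)$ be Bernoulli with parameters $1/4$ and $3/4$, and let $L(x)=1/2$ for $x\ge3$. This instance is regular. Put $c_0=\mathrm{kl}(1/2,1/4)=\frac12\log\frac43$.

**Algorithm 4.** If the ratio in (3) is finite, then $v_x=2$ for $x\ge3$, and $v_2\ge v_1\ge n$. Rescaling by $n$ shows that $\{J_1(v_1)+J_2(v_2)\}/(v_1+v_2)$ is at least the value of $\Gamma$ for two Bernoulli states with parameters $1/4$ and $3/4$. That value is at least $c_0$, by part 3 of Theorem 6 and the Chernoff bound for equal allocation. Since $v_1+v_2$ is at least half of $\sum_xv_x$,
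$$\Gamma\ge c_0/2\qquad\text{for every }n.$$

**Any consistent estimator based on the ruler search.** Apply Lemma 1 with the two Bernoulli parameters changed to $1/2+\delta$ and $1/2-\delta$, and let $\delta\downarrow0$. Tests have length between $1$ and $M$, and states 1 and 2 have the largest acceptance probabilities. By (1), their combined share is at most $2M/(2M+n-2)\le2M/n$. Hence
$$e^+\le2Mc_0/n.$$

**Algorithms 1, 2, and 3, for any $M$.** Start away from state 1. With probability $\{(n-2)/(n-1)\}^k$, that state is not proposed in the first $k$ iterations, and so it cannot be reported after $k$ observations. Hence
$$e^+\le\log\frac{n-1}{n-2}\le\frac1{n-2}.$$

The exponent of Algorithm 4 thus exceeds those of all three earlier algorithms by a factor of at least $c_0(n-2)/2$, however $M$ is tuned.

## 6 CONCLUSION

Balancing accumulated failure probabilities gives a stochastic ruler method that converges almost surely under Assumption 3 alone. For independent observations and regular instances, its exact exponent is (3). When the observations lie in the range of the ruler, this exponent is at least that of every consistent estimator based on the earlier search with complete or randomly labeled neighborhoods. It is strictly larger on nontrivial instances.

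We do not claim that the method is fastest among all selection procedures. Its optimality is proved within the class of Theorem 8, and Proposition 9 shows that neighborhoods suited to a particular problem can still be an advantage.
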